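# A short correctness proof for the modified augmented weighted Tchebychev algorithm under a one-step margin

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Tchebychev norm; Generating methods; Gap problem

## Abstract

Holzmann and Smith (2018) proposed a Tchebychev-norm algorithm for generating a finite non-dominated set that weakly dominates every feasible point. We give a short proof of its correctness when the input upper bound exceeds every non-dominated point by at least one step size in each objective. The proof slightly inflates a target point and examines the last iteration whose bound lies above it. The original proof uses the same margin without stating it, and a two-point example shows that the published theorem is false without it. For an arbitrary strict upper bound, we prove termination and identify an explicit subset of the non-dominated set that is always returned.

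## 1. Introduction

This paper concerns the main result of Holzmann and Smith (2018, Theorem 8), which asserts that their algorithm returns the whole non-dominated set for any number of objectives. Our aim is a simpler proof, with all hypotheses explicit. Section 1.1 fixes notation, Section 1.2 reviews related work, and Section 1.3 describes what is new.

### 1.1. Preliminaries

Let $X\neq\emptyset$ and $P=\{1,\dots,p\}$, and consider

$$\min\ \mathbf f(\mathbf x)=[f_1(\mathbf x),\dots,f_p(\mathbf x)]\quad\text{subject to } \mathbf x\in X .$$

Put $Z=\mathbf f(X)\subseteq\mathbb R^p$. The relations $\leqq$ and $<$ between vectors are meant in every component, and $\mathbf e$ is the all-ones vector.

**Definition 1.** The *non-dominated set* $Z_N$ consists of the minimal elements of $Z$ under $\leqq$. A *complete efficient set* is a subset of $X$ whose image is $Z_N$.

We keep the two assumptions of Holzmann and Smith throughout. The set $Z$ itself may be infinite.

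**Assumption 1.** $Z_N$ is finite.

**Assumption 2.** Every $\mathbf z\in Z$ satisfies $\mathbf z^*\leqq\mathbf z$ for some $\mathbf z^*\in Z_N$.

Thus each minimum $z^{\rm lb}_k=\min_{\mathbf z\in Z}z_k$ exists and is attained at a non-dominated point.

**Definition 2.** A number $s>0$ is a *step bound* if, for all $\mathbf y,\mathbf z\in Z_N$ and $k\in P$,

$$z_k<y_k\ \Longrightarrow\ z_k+s\le y_k. \tag{1}$$

Any positive lower bound on the step size, whether measured over $Z_N$ or over $Z$, is a step bound.

**Definition 3.** A vector $\mathbf z^{\rm ub}$ is a *strong upper bound* if $\mathbf z<\mathbf z^{\rm ub}$ for all $\mathbf z\in Z_N$. It has a *one-step margin* if

$$\mathbf z+s\mathbf e\leqq\mathbf z^{\rm ub}\qquad\text{for all }\mathbf z\in Z_N. \tag{2}$$

Condition (2) is automatic when the objective values and the strong upper bound are integral and $s=1$, as in Holzmann and Smith's computational study. In general, it can be secured by adding $s\mathbf e$ to any strong upper bound.

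### 1.2. Literature review

#### 1.2.1. Tchebychev norm methods

Steuer and Choo (1983) add a small sum term to the Tchebychev norm so that its minimizers are non-dominated. Dächert, Gorski, and Klamroth (2012) choose the parameters adaptively for two objectives, and Dächert (2014) treats more objectives. Holzmann and Smith (2018) use the same weights in both terms of the norm. Their correctness proof, the only one we know for their algorithm, treats the test "norm less than one" as an exact test of membership in a search box.

#### 1.2.2. Box decompositions

Splitting a box into $p$ smaller ones at a newly found point is standard; see Dächert and Klamroth (2015) and Klamroth, Lacour, and Vanderpooten (2015), and see Eichfelder and Hoff (2026) for a recent general theory. The generic algorithms of the first two papers require a subproblem that finds a non-dominated point in a box whenever one exists. Applying their arguments to an unconstrained norm minimization therefore still requires an exact box test.

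#### 1.2.3. Approximation methods

The *gap problem* of Papadimitriou and Yannakakis (2000) asks for less. One must either find a point below a given bound, or certify that none lies below it by a prescribed factor. Büsing, Goetzmann, Matuschke, and Stiller (2017) connect the approximation of Pareto sets with weighted norm minimization, including norms that combine a maximum and a sum. Reading a norm minimization as a gap test is an idea from this literature, and the principle that a sufficiently fine approximation of a discrete set is exact is standard.

### 1.3. Contribution and overview

Holzmann and Smith reach their theorem through three intermediate results about boxes:

- an equivalence between the norm test and box membership (their Theorem 5);
- a certificate that a discarded box is empty (their Corollary 6);
- a splitting lemma that passes the hypotheses of the equivalence to child boxes (their Lemma 7).

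Our proof needs none of them, and it maintains no description of the search region. Completeness follows from a single iteration: the last one whose bound lies above a slightly inflated copy of the target point. That iteration must record an approximation of the target, and the step bound forces the approximation to be the target itself.

The proof that minimizers are non-dominated is the usual one. The iteration count is Holzmann and Smith's, except that we count points passing the test instead of points in a box.

We obtain their full conclusion, with the same range of parameters and the same iteration bound, under (2). Their statement omits (2) and is false in that generality, so this is a necessary correction. Our theorem also gives a guarantee when (2) fails.

Section 2 restates the algorithm, and Section 3 contains the whole proof. Section 4 shows that the margin cannot be removed or, in general, reduced. Section 5 concludes.

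## 2. Algorithm

Given $\mathbf u\in\mathbb R^p$ and $\epsilon>0$, define, for $\mathbf z\in Z$,

$$w_k=\frac1{\max\{s,\,u_k-z_k^{\rm lb}\}},\qquad 
g_{\mathbf u}(\mathbf z)=\max_{k\in P}w_k(z_k-z_k^{\rm lb})+\epsilon\sum_{k\in P}w_k(z_k-z_k^{\rm lb}). \tag{3}$$

The following is Algorithm 1 of Holzmann and Smith (2018) in condensed notation.

**Algorithm 1.** *Input:* an instance, a step bound $s$, and a strong upper bound $\mathbf z^{\rm ub}$.

1. Compute $\mathbf z^{\rm lb}$ and $r=\max_{k}(z^{\rm ub}_k-z^{\rm lb}_k)$. Choose $\epsilon>0$ with $p\epsilon(r-s)<s$.
2. Set $\widehat X_E=\widehat Z_N=\emptyset$ and $L=\{\mathbf z^{\rm ub}\}$.
3. While $L\ne\emptyset$:
   - (a) Select any $\mathbf u\in L$ and remove it.
   - (b) Find $\mathbf x\in X$ minimizing $g_{\mathbf u}(\mathbf f(\mathbf x))$, and put $\mathbf y=\mathbf f(\mathbf x)$.
   - (c) If $g_{\mathbf u}(\mathbf y)\geq1$, end this iteration.
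   - (d) If $\mathbf y\notin\widehat Z_N$, add $\mathbf y$ to $\widehat Z_N$ and $\mathbf x$ to $\widehat X_E$.
   - (e) For each $k$ with $y_k>z_k^{\rm lb}$, add to $L$ the *child* $\mathbf u^k$, obtained from $\mathbf u$ by replacing $u_k$ with $y_k$.
4. Return $\widehat X_E$ and $\widehat Z_N$.

For $r>s$, step 1 allows exactly the original range $0<\epsilon<s/(p(r-s))$. Our results hold for every selection rule in (a) and every way of breaking ties in (b).

## 3. Algorithm proof

The algorithm commutes with translations of the objective space, so in the proofs we take $\mathbf z^{\rm lb}=\mathbf 0$. All points of $Z$ are then non-negative.

**Proposition 1.** *The minimum in step 3(b) exists, and $\mathbf y\in Z_N$.*

**Proof.** Passing from a point of $Z$ to a different point $\leqq$ it decreases the sum in (3) and does not increase the maximum. Hence every minimizer is non-dominated. By Assumption 2, minimizing over $Z$ reduces to minimizing over the finite set $Z_N$. □

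**Proposition 2.** *Algorithm 1 stops after at most $T(|Z_N|)$ iterations, where $T(m)=1+p+\dots+p^m$.*

**Proof.** Let $A(\mathbf u)=\{\mathbf z\in Z_N:g_{\mathbf u}(\mathbf z)<1\}$, and suppose that an iteration creates $\mathbf u^k$. Then $\mathbf y\in A(\mathbf u)$ and $y_k>0$. Some non-dominated point has $k$th component $0$, so (1) gives $y_k\ge s$.

Passing from $\mathbf u$ to $\mathbf u^k$ therefore replaces $w_k$ by $1/y_k$. This is an increase, because $w_ky_k\le g_{\mathbf u}(\mathbf y)<1$, and it makes $g_{\mathbf u^k}(\mathbf y)\ge1$. Thus

$$A(\mathbf u^k)\subseteq A(\mathbf u)\setminus\{\mathbf y\}. \tag{4}$$

Since $T(m)=1+pT(m-1)$ for $m\geq 1$, each iteration lowers the non-negative integer $\sum_{\mathbf u\in L}T(|A(\mathbf u)|)$ by at least one. Its initial value is at most $T(|Z_N|)$. □

We can now prove the main result.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 returns a subset $\widehat Z_N$ of $Z_N$ that contains every $\mathbf z\in Z_N$ with*

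$$\mathbf z+p\epsilon(\mathbf z-\mathbf z^{\rm lb})<\mathbf z^{\rm ub}. \tag{5}$$

*If $\mathbf z^{\rm ub}$ has the one-step margin (2), then $\widehat Z_N=Z_N$ and $\widehat X_E$ is a complete efficient set.*

**Proof.** Proposition 1 gives $\widehat Z_N\subseteq Z_N$. Put $\lambda=1+p\epsilon$, and let $\mathbf z\in Z_N$ satisfy (5), that is, $\lambda\mathbf z<\mathbf z^{\rm ub}$.

Consider the *last* iteration whose selected vector $\mathbf u$ satisfies $\lambda\mathbf z<\mathbf u$. It exists because the first iteration qualifies and the run is finite. As $w_k\le1/u_k$, the minimizer $\mathbf y$ of this iteration satisfies

$$g_{\mathbf u}(\mathbf y)\le g_{\mathbf u}(\mathbf z)\le\lambda\max_{k\in P}w_kz_k<1,$$

so $\mathbf y\in\widehat Z_N$. Moreover, $\mathbf y\leqq\lambda\mathbf z$. Indeed, if $y_k>\lambda z_k$, then the child $\mathbf u^k$ is created, satisfies $\lambda\mathbf z<\mathbf u^k$, and must be selected later, contrary to our choice of iteration.

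Next, for any $k\in P$ and real $b$,

$$z_k+s\le b\le r\ \Longrightarrow\ \lambda z_k<b, \tag{6}$$

because $p\epsilon z_k\le p\epsilon(r-s)<s$. If $y_k>z_k$ for some $k$, then (1) and (6) with $b=y_k$ would give $y_k>\lambda z_k$. Hence $\mathbf y\leqq\mathbf z$, and since $\mathbf z$ is non-dominated, $\mathbf z=\mathbf y\in\widehat Z_N$.

Finally, (6) is valid for every $\mathbf z\in Z_N$, and with $b=z_k^{\rm ub}$ it shows that (2) implies (5). So (2) gives $\widehat Z_N=Z_N$, and $\mathbf f(\widehat X_E)=\widehat Z_N$ by step 3(d). □

**Remark 1.** The upper limit on $\epsilon$ enters only in (6). If step 1 is allowed to choose any $\epsilon>0$, the algorithm still terminates. For each $\mathbf z\in Z_N$ satisfying (5), it then returns a non-dominated point $\mathbf y$ with $\mathbf y-\mathbf z^{\rm lb}\leqq(1+p\epsilon)(\mathbf z-\mathbf z^{\rm lb})$.

## 4. Examples

In both examples $X=Z=Z_N$, the map $\mathbf f$ is the identity, $\mathbf z^{\rm lb}=\mathbf 0$, and $s=1$. The first shows that a strong upper bound alone is insufficient.

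**Example 1.** Let $Z=\{(0,1),(1,0)\}$ and $\mathbf z^{\rm ub}=(5/4,5/4)$. Then $r=5/4$, and the value suggested by Holzmann and Smith is $\epsilon=s/(2p(r-s))=1$. Both weights in the first iteration are $4/5$, so both points have norm $8/5$. The algorithm stops and returns the empty set.

The original proof uses the margin in the converse half of its Theorem 5, where $f_k(\mathbf x)$ is bounded by the $k$th component of the current upper bound minus $s$. In the first iteration, for non-dominated points, that bound is precisely (2).

The second example shows that $s$ in (2) cannot be replaced by $\theta s$ for any fixed $\theta\in(0,1)$.

**Example 2.** Take an integer $M\ge2$ with $2/(3M)\le1-\theta$, and let

$$Z=\{(0,M,M),\ (M,0,M),\ (M,M,0),\ (M,M-1,M-1)\},\qquad \mathbf z^{\rm ub}=(M+\theta)\mathbf e .$$

The four points are pairwise incomparable, and $\mathbf z^{\rm ub}$ has margin $\theta$. The value $\epsilon=1/(3M)$ is admissible, since $p\epsilon(r-s)=(M+\theta-1)/M<1$. The fourth point $\mathbf z$ satisfies

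$$g_{\mathbf z^{\rm ub}}(\mathbf z)=\frac{M+1-2/(3M)}{M+\theta}\ge1 .$$

By (4), this point fails the test in every iteration, so it is never returned.

## 5. Conclusion

Under Assumptions 1 and 2 and a one-step margin, the correctness of Holzmann and Smith's algorithm follows from termination and the inspection of one iteration per non-dominated point. No exact box test is needed. The margin holds in their integer experiments, so those are unaffected by the correction. For other data, adding $s\mathbf e$ to a strong upper bound before computing $r$ and $\epsilon$ guarantees a complete output.
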